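# Trading Errors for Time in Formulas as Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the formulas as programs approach of Apt and Bezem, a branch of a computation ends in an error when it needs a value that has not been assigned, while the other branches carry on. We ask whether such errors are of any use, and show that they save time. We consider formulas that serve $n$ array accesses on-line, compute with integers of $O(\log n)$ bits, and are charged for their entire computation tree.

Finding the first access to a given address takes constant amortized time if one error per access is allowed. At any constant rate below one error per access, zero included, the best time is $\Theta(\log n/\log\log n)$. Finding the previous access, and so simulating destructive assignment, obeys a trade-off. With $e$ errors per access, $4\le e\le\log\log n$, the best time is $e\,(\log n)^{\Theta(1/e)}$ up to a constant factor.

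## 1 Introduction

### 1.1 Errors in Formulas as Programs

Apt and Bezem (1999) execute a first-order formula by building a finite tree. Conjunction is read from left to right, disjunction makes the tree branch, and an equation is a test or an assignment according to which of its sides have values. With arrays and bounded quantifiers this gives a programming language in which nothing is ever overwritten. An atom that is neither a test nor an assignment produces an *error* leaf.

That paper and its successors treat errors as a defect that should be made rare. But these errors have an unusual property. Each ends only its own branch, and a tree with a success leaf is successful whatever its other leaves are. This suggests a question that, as far as we know, has not been asked:

> Can a formula be faster because it makes errors, and if so, how much does each error buy?

### 1.2 An Example

Consider the formula

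$$key[t]=x\ \wedge\ \big(own[x]=t\ \vee\ (1\le own[x]\wedge own[x]<t\wedge key[own[x]]=x)\big)\ \wedge\ p=own[x]. \tag{1}$$

Run it for $t=1,2,3$ with $x=5,7,5$, using a new variable $p$ each time. At $t=1$ the cell $own[5]$ has no value. The left disjunct assigns 1 to it and the right disjunct ends in an error. The same happens to $own[7]$ at $t=2$. At $t=3$ the left disjunct is a false test and the right one succeeds. The answers are $1,2,1$.

In general $p$ becomes the first time at which $x$ occurred. This is also what the formula says, since its instances up to $t$ force $own[x]$ to be the least $s$ with $key[s]=x$. So (1) is a logically correct, constant-time version of the "visited" mark of a graph search.

The unwanted branch is removed here by an error. A failure could not play the same role, because a failure persists when more cells receive values. This leaves open whether a quite different formula does the job equally fast without errors. We prove that none does.

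### 1.3 Errors as a Resource

We study two tasks. Addresses arrive one at a time, and for each we must report either the *first* or the *previous* access to the same address. The table gives the best amortized time, for on-line formulas over $O(\log n)$-bit integers that are charged for their whole tree.

| errors per access | first access | previous access |
|---|---|---|
| any constant $e<1$ | $\Theta(\log n/\log\log n)$ | $\Theta(\log n/\log\log n)$ |
| $4\le e\le\log\log n$ | $\Theta(1)$, already for $e=1$ | $e\,(\log n)^{\Theta(1/e)}$ |

The lower bounds allow negation, arbitrary arithmetic, and any number of branches that survive from one access to the next. The upper bounds use negation-free formulas whose logical reading determines the answers.

### 1.4 Plan of the Paper

Section 2 recalls the computation mechanism and defines its cost. Section 3 states the results and Section 4 gives the constructions. Earlier work is discussed in Section 5 and open questions in Section 6. The longer proofs are in the Appendix. Logarithms are binary.

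## 2 Computation Trees and Their Cost

The domain is the set of integers. Our constructions use numerals, $+$, $-$, $\cdot$, integer division and comparisons. The lower bounds allow any further functions and relations.

A *cell* is a variable or an array element $A[d_1,\dots,d_k]$. A *valuation* is a finite map from cells to integers, and the cells outside its domain are *blank*. Two valuations are *compatible* if their union is a valuation. A cell is *local* to a formula if it belongs to a variable or array that is bound in the formula.

**Definition 1 (computation tree).** The tree $[\![\phi]\!]_\alpha$ has the root $(\phi,\alpha)$. If $\phi$ is the empty conjunction, the root has the *success leaf* $\alpha$ as its son. Otherwise $\phi=\chi\wedge\psi$, and the sons depend on $\chi$.

1. Let $\chi$ be an atom.
   - If all its terms have values, the son is $(\psi,\alpha)$ when $\chi$ is true and *fail* when it is false.
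   - If $\chi$ equates a blank cell, whose subscripts have values, to a term that has a value, the son is $\psi$ with $\alpha$ extended accordingly.
   - Otherwise the son is *error*.
2. A disjunction $\chi_1\vee\chi_2$ gives the sons $(\chi_1\wedge\psi,\alpha)$ and $(\chi_2\wedge\psi,\alpha)$. A conjunction is associated to the right. An existential quantifier is dropped after its variable has been renamed to a fresh one.
3. A bounded quantifier $\forall i\in[s..t]$ or $\exists i\in[s..t]$ is unfolded, one value at a time, into a conjunction or a disjunction. The son is *error* if $s$ or $t$ has no value.
4. For $\neg\chi_1$ and $\chi_1\to\chi_2$ the *auxiliary tree* $[\![\chi_1]\!]_\alpha$ is built.
   - If it is *failed*, that is, all its leaves are *fail*, the son is $(\psi,\alpha)$.
   - If one of its success leaves adds to $\alpha$ only cells local to $\chi_1$, the son is *fail* for the negation and $(\chi_2\wedge\psi,\alpha)$ for the implication.
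   - Otherwise the son is *error*. ⊠

Clause 4 is the liberal rule from the appendix of Apt and Bezem (1999). We choose it because it makes sense unchanged for arrays.

The *full tree* is obtained by attaching every auxiliary tree, recursively, as an extra son of the node that called for it. It is finite. Nodes and error leaves are always counted in the full tree. Success leaves are those of the tree itself.

Each node *inspects*, that is, looks up, a number of cells bounded by a constant that depends only on the formula. If some cells of $\alpha$ are inspected nowhere in the full tree, deleting them from $\alpha$ changes nothing in the tree except that they are missing from its valuations.

**Definition 2 (accesses).** Let $a_1,\dots,a_m$ be *addresses* in $[1..n]$, with $m\le n$. Then $\mathrm{first}(t)$ is the least $s$ with $a_s=a_t$. Further, $\mathrm{prev}(t)$ is the greatest $s<t$ with $a_s=a_t$, or $0$ if there is none. ⊠

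Computing prev gives destructive assignment. Take an array $hist$ with $hist[0]=0$. Writing $y$ at time $t$ becomes $hist[t]=y$, and reading becomes $hist[t]=hist[\mathrm{prev}(t)]$.

**Definition 3 (implementation).** An *implementation* is a pair of formulas $Init(n)$ and $Acc(n,t,x,p)$, which may share further free variables and arrays. Its *run* on $a_1,\dots,a_m$ evaluates

$$Init(n)\wedge Acc(n,1,a_1,p_1)\wedge\dots\wedge Acc(n,m,a_m,p_m)$$

in stages, starting from the empty valuation. Here $n$, $t$ and $a_t$ are numerals and the $p_t$ are new variables. Each conjunct is evaluated at every success leaf of the preceding stage. These leaves, without their local cells, are the *states* of the run.

The implementation *solves* first if, in every run, some final state gives each $p_t$ the value $\mathrm{first}(t)$. It solves first *exactly* if, moreover, there is only one final state and the displayed conjunction logically implies these values. The same terms are used for prev. ⊠

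The lower bounds need only the weaker notion. So a formula may keep many branches alive, including branches with wrong answers.

**Definition 4 (time, error rate).** An implementation has *time* $T=T(n)\ge1$ and *error rate* $e=e(n)$ if every run has at most $nT$ nodes and at most $ne$ error leaves. Throughout, all values and subscripts of cells in a run are required to have absolute value $n^{O(1)}$. ⊠

Some bound on the integers is needed, as otherwise one integer could hold the whole memory.

## 3 Threshold and Trade-off

We begin with the property of errors on which the lower bounds rest.

**Definition 5 (error profile).** The *profile* $\mathrm{err}(\phi,\alpha)$ is the sequence whose $k$th entry, for $k\ge1$, is the number of error leaves at depth $k$ in the full tree of $\phi$ at $\alpha$. The profile of a family of trees is the sum of their profiles. Profiles are ordered lexicographically by $\preceq$. ⊠

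**Lemma 1 (Persistence).** *Let $\theta$ be compatible with $\alpha$ and contain no cell local to $\phi$.*

(i) *If $\omega$ is a success leaf of $[\![\phi]\!]_\alpha$ compatible with $\theta$, then $\omega\cup\theta$ is a success leaf of $[\![\phi]\!]_{\alpha\cup\theta}$. If the former tree is failed, so is the latter.*

(ii) *We have $\mathrm{err}(\phi,\alpha\cup\theta)\preceq\mathrm{err}(\phi,\alpha)$. If the profiles are equal, every success leaf of $[\![\phi]\!]_{\alpha\cup\theta}$ arises as in* (i).

**Proof.** See Appendix A.1. ⊠

So additional information can produce a new answer only by removing an error or pushing it deeper. A small tree with few errors leaves little room for this.

The two theorems concern implementations in the sense of Definitions 3 and 4.

**Theorem 1 (Threshold).**

(i) *The task* first *can be solved exactly in time $O(1)$ with error rate $1$.*

(ii) *For every constant $e<1$, an implementation that solves* first *or* prev *with error rate $e$ has time $\Omega(\log n/\log\log n)$.*

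(iii) *Both tasks can be solved exactly in time $O(\log n/\log\log n)$ with no errors.*

**Proof.** Formula (1) proves (i). For (ii) see Appendix A.3, and for (iii) see Subsection 4.2. ⊠

**Theorem 2 (Trade-off).**

(i) *For every integer parameter $d$ with $1\le d\le\log\log n$, the task* prev *can be solved exactly in time $O(d\,(\log n)^{1/d})$ with error rate $4d$.*

(ii) *For every constant $e\ge0$, an implementation that solves* prev *with error rate $e$ has time*
$$\Omega\big((\log n/\log\log n)^{1/(2\lfloor e\rfloor+1)}\big).$$

(iii) *Every implementation that solves* prev *has time $\Omega(\log\log n)$. If its error rate satisfies $1\le e(n)\le\log\log n$, it has time $\Omega\big(e\,(\log n)^{1/(18e)}\big)$.*

**Proof.** For (i) see Subsection 4.3 and Appendix A.4. For (ii) and (iii) see Appendix A.3. ⊠

Taking $d=\lfloor e/4\rfloor$ gives the last entry of the table in Subsection 1.3. In particular, no constant error rate brings the time for prev down to $(\log n)^{o(1)}$, while every exponent $\varepsilon>0$ is reached at some constant rate.

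All the lower bounds come from one inequality.

**Proposition 1.** *Let $0<\gamma\le1$ be a constant. Suppose that an implementation solves* prev *in time $T$ with error rate at most $(1-\gamma)(\eta+1)$, where $\eta=\eta(n)\ge0$ is an integer. Put $\tau=\lceil4T/\gamma\rceil$ and $R=\binom{\tau+\eta}{\eta}$. Then*
$$\tau R^2=\Omega(\log n/\log\log n).$$
*For $\eta=0$ the same holds for* first.

**Proof.** See Appendix A.2. ⊠

The number $R$ counts the profiles available to an access with $\tau$ nodes and $\eta$ errors. The proof accesses ever smaller random pools of addresses, ever more recently, and shows that each pool forces the profile down.

## 4 Programming with Errors

### 4.1 Loop Programs

It is convenient to describe formulas in imperative notation. A *loop program* has a fixed number of integer registers, assignments to them, conditionals, and FOR loops whose bounds are computed on entry. It has three operations on write-once arrays with non-negative subscripts:

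- a *store*, allowed only on a blank cell;
- a *load*, allowed only on a non-blank cell;
- $\mathrm{claim}(c,y)$, which stores $y$ in the cell $c$ if $c$ is blank, and in either case returns the contents of $c$.

A claim on a blank cell is a *miss*.

**Lemma 2 (Translation).** *Suppose that one loop program for the initialization and one for an access together compute* first *or* prev*, with polynomially bounded values and running time. Then they translate into an exact implementation with $O(1)$ nodes per step and one error leaf per miss.*

**Proof.** Code the cells of the program by polynomially bounded integers $\kappa$, using a pairing function. Add a register $z$, initially 0, that is incremented before every store and claim. With $y$ the argument and $y'$ the result, use the following formulas.

- Store: $key[z]=\kappa\wedge val[z]=y\wedge own[\kappa]=z$.
- Load: $y'=val[own[\kappa]]$.
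- Claim: the store with its last conjunct replaced by
$$own[\kappa]=z\ \vee\ (1\le own[\kappa]\wedge own[\kappa]<z\wedge key[own[\kappa]]=\kappa),$$
followed by the load.

A statement $S$ becomes a formula $\langle S\rangle(\bar u,\bar v)$ relating the old register values to the new ones. Register assignments become equations. A sequence becomes $\exists\bar w\,(\langle S_1\rangle(\bar u,\bar w)\wedge\langle S_2\rangle(\bar w,\bar v))$. A conditional on $y<y'$ becomes $(y<y'\wedge\langle S_1\rangle)\vee(y'\le y\wedge\langle S_2\rangle)$. A loop from 1 to $y\ge0$ becomes
$$\bar C[0]=\bar u\ \wedge\ \forall i\in[1..y]\ \langle S\rangle(\bar C[i-1],\bar C[i])\ \wedge\ \bar v=\bar C[y].$$
The arrays $\bar C$ are new, and carry $t$ and the counters of the enclosing loops as further subscripts. Registers pass from one access to the next through arrays indexed by $t$.

At each disjunction one branch survives and the other ends after $O(1)$ nodes. It ends in an error precisely at a miss.

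Now take any values that satisfy the conjunction. By induction along the execution, the registers have their true values, and $own[\kappa]$ is the number $z$ of the first store or claim on $\kappa$. Indeed, a first claim forces $own[\kappa]$ to be an index in $[1..z]$ at which $key$ equals $\kappa$, and $z$ is the only such index. So the implementation is exact. ⊠

### 4.2 Rewritable Arrays without Errors

**Lemma 3.** *After $O(n)$ steps of preparation, a loop program without claims can maintain a rewritable array of $m=n^{O(1)}$ cells, initially zero. Each of polynomially many reads and writes takes $O(1+\log m/\log\log n)$ amortized steps.*

**Proof.** Let $B=\max(2,\lceil\sqrt{\log n}\,\rceil)$. We first represent a record with entries $0,\dots,B-1$ by a *handle* $(b,w)$, where $w$ is a word of length at most $2B$ over these indices. The cells $S[b+1],\dots,S[b+2B]$ are reserved for the record, and exactly the first $|w|$ of them have been stored. Entry $i$ is $S[b+k]$, where $k$ is the last position of $i$ in $w$. It is 0 if $i$ does not occur in $w$.

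There are $n^{o(1)}$ words. So a handle fits in one integer, and lengths and last positions can be tabulated in advance. The handle 0 denotes the record with the empty word, for which no cells are reserved yet.

To change entry $i$, proceed as follows. If $w$ is empty, reserve fresh cells. If $|w|=2B$, copy the $B$ entries to fresh cells and let $w=0\,1\cdots(B-1)$. Then store the new value in $S[b+|w|+1]$ and append $i$ to $w$. At least $B$ changes precede each copy, so a change takes $O(1)$ amortized steps.

The array is a tree of such records, of height $\max(1,\lceil\log_Bm\rceil)$. The bottom records hold the values, the others hold the handles of their sons, and a register holds the handle of the root. A read descends the tree. A write descends, noting the handles in fresh cells, and then changes one entry of each record on the way up. An old handle is never used again, so every store is to a blank cell. ⊠

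Keeping the first or the latest access time of every address in such an array proves Theorem 1(iii).

### 4.3 Rewritable Arrays with Few Errors

We now describe the program for Theorem 2(i). Let $r\ge2$ be least with $r^d\ge\log(n+1)$, and put $L=r^d$. Then $r=O((\log n)^{1/d})$ and $L=O(\log^2n)$.

For $0\le j\le L$, a *$j$-block* is an interval of times $[k2^j,(k+1)2^j)$. All times lie in one $L$-block. Let $f_j(t)$ be the first access to $a_t$ in the $j$-block of $t$. Let $h(t)$ be the least $j$ with $f_j(t)<t$, or $\infty$ if there is none. Thus $f_j(t)=t$ exactly when $j<h(t)$.

The program finds $h(t)$ digit by digit in base $r$, with at most one miss per digit. It then descends to $\mathrm{prev}(t)$ through summaries that are written when blocks end.

Every level $j$ with $1\le j<L$ has a unique *decomposition* $j=b+i\delta$, where $\delta$ is a power of $r$, $1\le i<r$, and $r\delta$ divides $b$. The program keeps a stack for each such level. It uses the following procedure.

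> $\mathrm{Scan}(b,\delta,i,s)$: set $x:=s$. For $k=1,\dots,i$ set $x:=\mathrm{claim}(Last[b+k\delta,s],x)$. Return $x$.

Access $t$ has three parts.

1. **Closing.** Take in increasing order the levels $j=b+i\delta$ with $1\le j<L$ such that $2^j$ divides $t$. Pop stack $j$ until it is empty. For each popped pair $(s,u)$:
   - set $x:=\mathrm{Scan}(b,\delta,i-1,u)$;
   - call $\mathrm{Scan}(b,\delta,i-1,s)$ and then $\mathrm{claim}(Last[j,s],x)$.

2. **Search.** Set $s:=\mathrm{claim}(First[a_t,L,0],t)$. If $s=t$, answer 0 and stop. Otherwise set $b:=0$ and perform the following *round* for $\delta=r^{d-1},\dots,r,1$.
   - Set $i:=r$.
   - While $i>1$, *test* the level $j=b+(i-1)\delta$. That is, let $s':=s$ if $s$ lies in the $j$-block of $t$, and $s':=\mathrm{claim}(First[a_t,j,\lfloor t/2^j\rfloor],t)$ otherwise. If $s'=t$, leave this loop. If not, set $s:=s'$ and $i:=i-1$.
   - If $i<r$, push $(s,t)$ on stack $b+i\delta$.
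   - Set $b:=b+(i-1)\delta$.

3. **Descent.** For $\delta=1,r,\dots,r^{d-1}$, set $i:=(b/\delta)\bmod r$, then $b:=b-i\delta$, then $s:=\mathrm{Scan}(b,\delta,i,s)$. Finally answer $s$.

One refinement limits the misses. For fixed $b,\delta,s$, the cells $Last[b+k\delta,s]$, $1\le k<r$, are filled in the order of increasing $k$. So after a miss the later cells of this sequence are known to be blank. The remaining claims of that Scan are therefore replaced by stores, and so is the claim that follows the second Scan in part 1.

## 5 Relation to Other Approaches

### 5.1 Relation to Formulas as Programs

Apt (2000), Apt and Vermeulen (2002) and Vermeulen (2003) extend the mechanism to substitutions and constraint stores. They are concerned with soundness and with evaluating more formulas, and not with cost. Theorem 1 shows that insisting on the absence of errors has a price, however the formula is rewritten.

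In the language Alma-0 of Apt et al. (1998), an insufficiently instantiated atom aborts the program. In our formulas all error leaves lie to the right of the successful branch, so a depth-first search for the first solution never meets them. Our lower bounds are about the whole tree, that is, about exhaustive search. They do not bound the time to a first solution.

### 5.2 Relation to Write-Once Memory

The closest quantitative work is by Irani, Naor and Rubinfeld (1992), who simulate a random access machine on write-once memory with slowdown $O(\log n/\log\log n)$. Lemma 3 has the same order, and we claim no novelty for that order or for the device of tabulating operations on short words. In their model an unwritten location can be read like any other. Here reading one is an error, and the new question is how the time depends on the number of such reads.

The arrays of Apt and Bezem resemble the I-structures of Arvind, Nikhil and Pingali (1989). Marking the nodes of a graph was one motive for extending those with state (Barth, Nikhil and Arvind 1991). Johnsson (1998) marks nodes by means of lazy arrays, in a way akin to our claims. Pippenger (1997) separates pure from impure Lisp, also on-line, but in a model with pointers and without arrays.

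### 5.3 Relation to Data Structures

The search in Subsection 4.3 adapts that of van Emde Boas (1975). The value $\log\log n$ at the far end of the trade-off is the familiar cost of predecessor search (Pătraşcu and Thorup 2006). Our contribution is the threshold and the dependence on the number of errors.

The division of time into epochs in Appendix A.2 is the chronogram method of Fredman and Saks (1989). Iacono and Pătraşcu (2012) prove a lower bound of a related form for dictionaries in external memory. Such cell-probe bounds charge all probes alike. They cannot yield Theorem 1(ii), since formula (1) solves the same task with constantly many probes. The order on profiles is the multiset ordering of Dershowitz and Manna (1979), and $R$ is the binomial coefficient known from the egg-dropping puzzle. What appears to be new is the use of profiles as a potential across nested random pools.

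## 6 Future Work

**The exact exponent.** For constant $e\ge4$, the best exponent of $\log n$ for prev lies between $1/(2\lfloor e\rfloor+1)$ and $1/\lfloor e/4\rfloor$. We have not closed this gap. For $1\le e<4$ we do not know whether the error-free time can be beaten.

**Off-line computation.** Our lower bounds use that an access cannot see later addresses. Whether errors also help a formula that receives its whole input at once remains open.

## Appendix

### A.1 Proof of the Persistence Lemma 1

We use induction on the size of the full tree at $\alpha$. The order $\preceq$ is preserved by sums and shifts. Moreover, a sum of inequalities is an equality only if each of them is. There are five cases for the root.

1. *An atom or a bounded quantifier gives an error at $\alpha$.* Then (i) is vacuous. At $\alpha\cup\theta$ either the same happens, or there is no error at depth 1 and the profile is strictly smaller.

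2. *An assignment at $\alpha$ gives a cell a value different from its value in $\theta$.* At $\alpha\cup\theta$ the atom is a false test. That tree is failed and has profile zero. No success leaf at $\alpha$ is compatible with $\theta$. So (i) and (ii) hold.

3. *Any other step not involving an auxiliary tree.* The sons at $\alpha\cup\theta$ are the sons at $\alpha$ with $\theta$ added to their valuations. Note that an assignment that agrees with $\theta$ becomes a true test. Apply the induction hypothesis to the sons.

4. *A negation or implication that does not give an error at $\alpha$.* Apply (i) to the auxiliary tree. If it is failed, it remains so. If it has a success leaf that adds only local cells, this leaf is compatible with $\theta$ and so persists. Thus the same alternative of Clause 4 applies at $\alpha\cup\theta$. Apply the induction hypothesis to the auxiliary tree and to the other son.

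5. *A negation or implication that gives an error at $\alpha$.* Then (i) is vacuous. If there is also an error at $\alpha\cup\theta$, there are no success leaves, and the inequality follows from that for the auxiliary tree. Otherwise there is no error at depth 1 and the profile is strictly smaller. ⊠

### A.2 Proof of Proposition 1

Let $c$ bound the number of cells inspected by a node. Put
$$\lambda=\lceil\log n\rceil,\qquad q=\lambda^{10},\qquad G=\lceil4(c+1)R\tau/\gamma\rceil,\qquad K=2RG.$$
Since $K=O(\tau R^2)$, it suffices to derive a contradiction, for large $n$, from the assumption $K\le\lambda/(20\log\lambda)$. This assumption gives $K,R,\tau\le\lambda$ and $q^K\le\sqrt{2n}$, and so $q^{K+1}\le n$.

For a distribution $\mu$ on addresses and a function $\sigma$, we write $\mu\sigma$ for the mean of $\sigma$ under $\mu$.

**The run.** Call an address *costly* at a given moment if accessing it next would create more than $\tau$ nodes or more than $\eta$ error leaves. Divide the levels $K,K-1,\dots,1$, in this order, into $2R$ groups of $G$ levels. Define *phases* recursively.

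- A phase of level $j$ in group $i$ draws $q^j$ addresses independently from a distribution $\mu_{i-1}$, and accesses this *sample*. It continues with $q$ phases of level $j-1$. Here $\mu_0$ is uniform on $[1..n]$. For $i\ge1$, $\mu_i$ is the average of the empirical distributions of the samples of the $G$ enclosing phases with levels in group $i$.
- A phase of level 0 accesses the least costly address, repeatedly, as long as a costly address exists. Its end is a *checkpoint*.

The run consists of $M=\lfloor\gamma n/(4Kq^K)\rfloor$ phases of level $K$.

The samples account for $MKq^K\le\gamma n/4$ accesses. Among the first $n$ accesses, at most $\gamma n/4$ create more than $\tau$ nodes, and at most $(1-\gamma)n$ create more than $\eta$ errors. So the construction ends after at most $(1-\gamma/2)n$ accesses, and one more access is possible at every checkpoint.

Choose a checkpoint uniformly, independently of the samples. Let $P_j$ be the phase of level $j$ that contains it, and let $\nu_j$ be the empirical distribution of the sample of $P_j$. From now on the $\mu_i$ refer to these phases. *Epoch $j$* consists of the times from the start of $P_j$ up to, but excluding, the start of $P_{j-1}$. The epochs are disjoint, and epoch $j$ includes the sample of $P_j$.

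Let $W_j$ be the number of nodes created during $P_{j-1}$. There are at least $\gamma n/(8Kq^{j-1})$ phases of level $j-1$, so
$$\mathbb E\,W_j\le8KTq^{j-1}/\gamma\le2\lambda^2q^{j-1}. \tag{2}$$

**Ranks.** Let $t$ be the next time at the checkpoint. For an address $v$, let $F(v)$ be the family of trees of $Acc(n,t,v,p_t)$ at the current states. No address is costly, so $F(v)$ has at most $\tau$ nodes and at most $\eta$ errors. In particular there are at most $\tau$ states.

Call a profile *small* if it vanishes beyond depth $\tau$ and its entries sum to at most $\eta$. There are $R$ small profiles. The *rank* of any profile is the number of small profiles strictly below it. Let $\rho(v)$ be the rank of the profile of $F(v)$. This profile is small, so $0\le\rho(v)\le R-1$.

Now *erase* epoch $j$: delete from each state the cells assigned on its branch during that epoch. Let $F_j(v)$ be the family of trees of the same formula at the erased states. These trees may be large.

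Let $Z_j$ be the set of addresses accessed in $P_{j-1}$ before the checkpoint. For the task first, also include the addresses accessed before $P_j$. Define $\sigma_j(v)=R$ if $v\in Z_j$, or if a success leaf of $F_j(v)$ gives $p_t$ a value in epoch $j$. Otherwise let $\sigma_j(v)$ be the rank of the profile of $F_j(v)$.

**Claim 1.** *If $v$ is in the sample of $P_j$, then $\rho(v)\le\sigma_j(v)-1$.*

This is clear if $\sigma_j(v)=R$. Otherwise $v\notin Z_j$, so the right answer for $v$ lies in epoch $j$. Some success leaf of $F(v)$ gives this answer, and none of $F_j(v)$ does. Apply Lemma 1(ii) to each erased state, with $\theta$ its erased part. It shows that the profile of $F(v)$ is strictly below that of $F_j(v)$. The former is small, so its rank is strictly smaller.

Say that $v$ *touches* epoch $j$ if some node of $F(v)$ inspects a cell erased from its state, or some success leaf of $F(v)$ gives $p_t$ a value in epoch $j$.

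**Claim 2.** *Every $v$ touches at most $(c+1)\tau$ epochs. If $v\notin Z_j$ and $v$ does not touch epoch $j$, then $\sigma_j(v)=\rho(v)$.*

Each of the at most $\tau$ nodes accounts for at most $c+1$ epochs. If no erased cell is inspected, then $F_j(v)$ and $F(v)$ have the same profile and the same answers. This proves the claim.

In the next two claims $j$ belongs to group $i$, and the estimates are uniform in $j$.

**Claim 3.** $\mathbb E\,\nu_j\sigma_j\le\mathbb E\,\mu_{i-1}\sigma_j+O(1/\lambda)$.

Condition on the position of the checkpoint among the checkpoints, and on the run before $P_j$. This fixes $\mu_{i-1}$, and the sample of $P_j$ still consists of independent draws from it. The function $\sigma_j$ is now determined by a string $w$ that lists:

- the time $t$ and the end of epoch $j$;
- the at most $W_j$ addresses accessed in $P_{j-1}$ before the checkpoint;
- for each of the at most $\tau$ states, the number of its ancestor among the at most $nT$ states just before $P_j$;
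- for each state, the at most $W_j$ cells assigned on its branch during $P_{j-1}$, with their values.

Each number or cell takes $O(\lambda)$ bits. So, unconditionally, $\mathbb E|w|=O(\lambda^4q^{j-1})$ by (2). Put $\ell=q^j/\lambda^4$, so that $\ell\ge\lambda^6$. By Markov's inequality, $|w|>\ell$ has probability $O(\lambda^{-2})$.

For a fixed function $\sigma$ with values in $[0,R]$, the inequality of Hoeffding (1963) gives
$$\Pr\big[\nu_j\sigma-\mu_{i-1}\sigma>R/\lambda^2\big]\le\exp(-2q^j/\lambda^4)=\exp(-2\ell).$$
Under the conditioning, the strings of length at most $\ell$ describe fewer than $2^{\ell+1}$ functions. So one of them has such a deviation with probability at most $2^{1-\ell}$. The difference $\nu_j\sigma_j-\mu_{i-1}\sigma_j$ never exceeds $R\le\lambda$. Hence its expectation is at most $R\cdot O(\lambda^{-2})=O(1/\lambda)$.

**Claim 4.** *For the task* prev*, $R\cdot\mathbb E\,\mu_{i-1}(Z_j)=O(1/\lambda)$.*

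Write $\|\mu\|^2=\sum_v\mu(v)^2$. This quantity is convex in $\mu$, and $\|\mu_0\|^2=1/n$. The empirical distribution $\nu$ of $m$ independent draws from $\mu$ satisfies $\mathbb E\|\nu\|^2\le1/m+\|\mu\|^2$. By induction on the groups,
$$\mathbb E\|\mu_{i-1}\|^2\le\frac1n+\sum_{k>j}q^{-k}\le3q^{-j-1}.$$
Every access creates a node, so $|Z_j|\le W_j$. Two applications of the Cauchy–Schwarz inequality, together with (2), give
$$\mathbb E\,\mu_{i-1}(Z_j)\le\big(\mathbb E\,W_j\cdot\mathbb E\|\mu_{i-1}\|^2\big)^{1/2}\le\sqrt6\,\lambda/q.$$
This proves the claim.

**Conclusion.** Put $m_i=\mathbb E\,\mu_i\rho$. For $j$ in group $i$, Claims 1, 3 and 2, in this order, give
$$\mathbb E\,\nu_j\rho\ \le\ m_{i-1}-1+R\cdot\mathbb E\,\mu_{i-1}\{v:v\text{ touches epoch }j\}+R\cdot\mathbb E\,\mu_{i-1}(Z_j)+O(1/\lambda).$$
Average over the $G$ levels of the group. The left side becomes $m_i$. By Claim 2, the term for touching becomes at most $R(c+1)\tau/G\le\gamma/4$.

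For prev, Claim 4 now gives $m_i\le m_{i-1}-1/2$ for large $n$. As $m_0\le R-1$, we get $m_{2R}\le-1$. But ranks are non-negative.

For first with $\eta=0$, we have $R=1$ and $m_0=0$. The run uses at most $(1-\gamma/2)n$ addresses, so $\mu_0(Z_j)\le1-\gamma/2$. The first group alone gives $m_1\le-\gamma/4+O(1/\lambda)<0$, again a contradiction. ⊠

### A.3 Proof of the Lower Bounds in Theorems 1 and 2

For constant $e$, take $\eta=\lfloor e\rfloor$ and $\gamma=1-e/(\eta+1)$. Then $R\le(\tau+1)^\eta$ and $\tau=O(T)$. Proposition 1 gives Theorem 1(ii) and Theorem 2(ii).

For Theorem 2(iii), take $\gamma=1/2$, so that $\tau=\lceil8T\rceil$. Error leaves are nodes, so $T$ is always a valid error rate and we may take $\eta=\tau$. Then $R\le4^\tau$, and Proposition 1 gives $T=\Omega(\log\log n)$.

Now let $1\le e\le\log\log n$. If $e>T$, then $e=\Theta(\log\log n)$. In that case $e(\log n)^{1/(18e)}=O(\log\log n)$ and we are done.

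If $e\le T$, take $\eta=\lceil2e\rceil$, so that $2e\le\eta\le\min(3e,\tau)$. Then $\tau\le R\le(6\tau/\eta)^\eta$. For large $n$, Proposition 1 gives $(6\tau/\eta)^{3\eta}\ge(\log n)^{1/2}$. Hence
$$\tau\ge(\eta/6)(\log n)^{1/(6\eta)}\ge(e/3)(\log n)^{1/(18e)}.\qquad ⊠$$

### A.4 Proof of the Upper Bound in Theorem 2

**The search.** The initial claim returns $f_L(t)$, so the answer 0 is given exactly for a new address. For the other accesses we prove, by induction on $t$, that before every test
$$b<h(t)\le b+i\delta\qquad\text{and}\qquad s=f_{b+i\delta}(t). \tag{3}$$
It suffices to show that a test of level $j$ yields $s'=f_j(t)$. For then (3) is preserved, and each round ends with $b+(i-1)\delta<h(t)\le b+i\delta$, which gives (3) for the next round.

Two consequences of (3) will be used. Let $j=b+i\delta$ be the decomposition of a level. An access $u$ tests $j$ exactly when $b<h(u)\le j+\delta$. It pushes on stack $j$ exactly when $j-\delta<h(u)\le j$, and the pair it pushes is $(f_j(u),u)$.

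Consider now a test of $j$ by $t$, so that $s=f_{j+\delta}(t)$. If $s$ lies in the $j$-block of $t$, then $s=f_j(t)$. Otherwise let $u=f_j(t)$. Then $f_{j+\delta}(u)=s<u$, so $j<h(u)\le j+\delta$. Either $u=t$, or by induction $u$ tested level $j$ with the same $s$. In both cases $u$ claims the cell $First[a_t,j,\lfloor t/2^j\rfloor]$. Only accesses to $a_t$ in this block claim that cell, and $u$ is the earliest of them. So the claim returns $u$.

The search ends with $b=h(t)-1$ and $s=f_{b+1}(t)<t=f_b(t)$. Thus $t$ is in the second half of its $(b+1)$-block, while $s$ and $\mathrm{prev}(t)$ are in the first half. In particular $s=f_b(\mathrm{prev}(t))$.

**The summaries.** A $j$-block is *closed* once part 1 has treated level $j$ at the time just after the block. Smaller levels are treated first, so its sub-blocks are then closed too.

Fix $b$ and $\delta$ with $r\delta$ dividing $b$, and let $0\le i<r$. Suppose that $s$ is the first access to $a_s$ in a $(b+i\delta)$-block that has ended. Let $E_i(s)$ be $f_b$ of the last access to $a_s$ in that block. Then $E_0(s)=s$.

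For $i\ge1$ put $j=b+i\delta$. Let $U$ be the set of those $u$ for which $(s,u)$ was pushed on stack $j$. These are the accesses to $a_s$ in the block, other than $s$, that are first in their $(j-\delta)$-block. Therefore
$$E_i(s)=\begin{cases}E_{i-1}(\max U)&\text{if }U\ne\emptyset,\\ E_{i-1}(s)&\text{if }U=\emptyset.\end{cases}$$

We show, by induction along the execution, that any value stored in $Last[j,s]$ is $E_i(s)$. It follows that $\mathrm{Scan}(b,\delta,i,s)$ returns $E_i(s)$.

Every Scan with $i\ge1$ concerns a closed block in which its last argument is the first access to that address. This is immediate in part 1, and follows for part 3 from the invariant below. So $Last[j,s]$ is still blank when the closing of the $j$-block of $s$ begins. At that moment stack $j$ holds exactly the pairs pushed during this block, with the latest on top.

If $U\ne\emptyset$, the first popped pair with first component $s$ is $(s,\max U)$, and $E_{i-1}(\max U)$ is stored. If $U=\emptyset$, the cell can only be filled by a later Scan, which stores $E_{i-1}(s)$. Both values are right.

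**The descent.** The invariant is that $\delta$ divides $b$, that $s=f_b(\mathrm{prev}(t))$, and that the $b$-block of $s$ ended before $t$. It holds after the search. Since $\mathrm{prev}(t)$ is the last access to $a_t$ in that block, each Scan preserves it. After $d$ steps $b=0$, so $s=\mathrm{prev}(t)$.

**The cost.** The initial claim misses only for a new address, and then parts 2 and 3 make no other claim. For any other access, each round of the search stops at its first miss, and each Scan of the descent has at most one miss. An access pushes at most $d$ pairs, and a popped pair causes at most two misses. So there are at most $4dn$ misses.

The search and the descent take $O(rd)$ steps, and a popped pair takes $O(r)$. At most $n$ blocks are closed in total. The stacks are linked lists in fresh cells. Their tops and heights are kept in a rewritable array of $2L$ cells, which by Lemma 3 costs $O(1)$ amortized steps per operation and no misses.

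The numbers $r$ and $L$, the decompositions, the values $\min(2^j,n+1)$ used to number the blocks, and the exponent of 2 in each $t$ are tabulated in $O(n)$ steps. Every loop then has a bound known on entry, with a flag where it may be left early. The total is $O(nrd)$ steps, and Lemma 2 completes the proof. ⊠
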